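# Early stopping and simultaneous smoothing in regression with arbitrary bounded kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study early stopping of spectral filter algorithms in a reproducing kernel Hilbert space. Averyanov and Celisse showed that a discrepancy principle with polynomially smoothed residuals is minimax-optimal in the empirical norm. Their result needs a regular kernel, Gaussian noise of known variance, and a smoothing exponent matched to the eigenvalue decay. We analyze a rule that tests all monotone smoothings at once and has no tuning parameter. It satisfies oracle inequalities in fixed and random design for every bounded kernel. The variance is unknown, the noise has slightly more than four moments, and the regression function need not belong to the space. Applied to a trimmed form of gradient descent, the rule is minimax-optimal for every eigenvalue sequence $(\mu_j)$, with no logarithmic loss. At a fixed signal-to-noise ratio its rate is $\min_k\{k/n+(\sum_{j>k}\mu_j^k)^{1/k}\}$, and we prove the matching lower bound. The proof replaces localized Rademacher complexities by a norm comparison governed by one integer read from the Gram matrix.

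*MSC:* 62G05, 62G08. *Keywords:* nonparametric regression, reproducing kernels, early stopping, discrepancy principle, minimax rates.

## 1 Introduction

An early stopping rule regularizes an iterative algorithm by deciding from the data when to interrupt it. For gradient descent and ridge regression in a reproducing kernel Hilbert space (RKHS), Raskutti, Wainwright and Yu [15] gave a rule whose risk is controlled by the critical radius of the kernel. It requires the RKHS norm of the regression function. The discrepancy principle avoids this requirement by monitoring the residuals, but their fluctuations limit the rates it can reach [2]. Smoothing the residuals reduces these fluctuations [5, 17].

Averyanov and Celisse [1] smooth with the power $K_n^\alpha$ of the normalized Gram matrix. Their main result [1, Theorem 4.2] bounds the in-sample error by a smoothed critical radius. It assumes Gaussian noise of known variance, a regression function in the RKHS, and two conditions on the tails of the eigenvalues. For eigenvalues of order $j^{-\beta}$, it gives the minimax rate when $1/(\beta+1)\le\alpha<\min\{1/\beta,1/2\}$.

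In random design, Celisse and Wahl [5] obtained adaptation over restricted ranges of smoothness. Nguyen and Mücke [13] recently covered all well-specified source conditions with a multi-scale rule, for sub-Gaussian noise of known variance and polynomially bounded effective dimension. These guarantees are expressed through the critical radius or the effective dimension. For a general kernel, the resulting bounds can exceed the minimax risk by a power of $n$.

**Contribution.** We give a stopping rule that uses only the Gram matrix and the responses, and prove the following.

1. In fixed design, it satisfies an oracle inequality with no condition on the eigenvalues (Theorem 3.1). This gives the error bound of [1, Theorem 4.2] with no exponent $\alpha$ to choose.
2. In random design, it satisfies an oracle inequality for every bounded kernel, every design distribution and every square-integrable regression function (Theorem 4.3). This is the main result.
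3. With trimmed gradient descent or spectral cut-off, it attains the minimax rate for every eigenvalue sequence (Theorem 4.2 and Corollary 4.4). We know of no published stopping rule with this property.
4. Some change of the filter is necessary for item 3. Plain gradient descent and ridge regression can lose a factor $n^{1/3}/\log n$ however they are stopped (Proposition 4.6).

**Outline of the paper.** Section 2 sets out the model and the algorithms. Section 3 defines the rule and treats fixed design. Section 4 treats random design and optimality, and Section 5 states what remains open. The longer proofs are in the appendices.

## 2 Regression model and kernel framework

### 2.1 Model and notation

We observe $y_i=f^*(x_i)+\varepsilon_i$ for $i=1,\dots,n$, where $n\ge2$. In fixed design the error is measured by $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$. The symbols $\mathbb P_\varepsilon,\mathbb E_\varepsilon$ are conditional on the design. In random design the $x_i$ are i.i.d. with unknown law $\mathbb P_X$, and $\|\cdot\|_2$ is the norm of $L_2(\mathbb P_X)$.

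The constants $c,C$, and those hidden in $\lesssim$, depend only on $b$ and $\kappa$ below unless stated otherwise. For Gaussian noise they are numeric.

### 2.2 Assumptions

**Assumption 1.** Given the design, the $\varepsilon_i$ are independent and centered, with common variance $\sigma^2>0$. For some $b>1$ and $\kappa<\infty$, $\mathbb E_\varepsilon|\varepsilon_i|^{4b}\le\kappa\sigma^{4b}$.

**Assumption 2.** The kernel $\mathbb K$ is measurable, its RKHS $\mathcal H$ is separable, and $\mathbb K(x,x)\le1$ for all $x$.

Both assumptions hold throughout. Write $\mathbb B(R)$ for the ball of radius $R$ in $\mathcal H$, and set
$$z_i=\mathbb K(\cdot,x_i),\qquad \widehat\Sigma=\frac1n\sum_iz_i\otimes z_i,\qquad\Sigma=\mathbb E[z_1\otimes z_1].$$
For $g\in\mathcal H$ we have $\|g\|_n^2=\langle g,\widehat\Sigma g\rangle_{\mathcal H}$ and $\|g\|_2^2=\langle g,\Sigma g\rangle_{\mathcal H}$. Both operators have trace at most one.

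Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma$, which are also those of the kernel integral operator $T_{\mathbb K}$. Let $\phi_j$ be corresponding eigenvectors, orthonormal in $\mathcal H$. If $\mathcal H$ is finite-dimensional, we adjoin orthogonal directions on which all operators vanish. The projection onto $\phi_1,\dots,\phi_k$ is $\Pi_k$, and $\Pi_k^\perp=I-\Pi_k$.

The matrix $K_n=(\mathbb K(x_i,x_j)/n)_{i,j}$ has rank $r$, eigenvalues $\widehat\mu_1\ge\dots\ge\widehat\mu_n$ and orthonormal eigenvectors $\widehat u_j$. We put $\widehat\mu_j=0$ for $j>n$. Taking inner products of the model with $\widehat u_j$ gives
$$Z_j=G_j+\xi_j,\qquad j=1,\dots,n,$$
where $Z_j,G_j,\xi_j$ are the coordinates of the responses, the signal and the noise. For $j\le r$, the functions $e_j=(n\widehat\mu_j)^{-1/2}\sum_i\widehat u_{j,i}z_i$ are orthonormal in $\mathcal H$. They satisfy $\widehat\Sigma e_j=\widehat\mu_je_j$ and $e_j(x_i)=\sqrt{n\widehat\mu_j}\,\widehat u_{j,i}$.

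### 2.3 Spectral filter algorithms

An *ordered filter* is a family of continuous non-decreasing functions $\gamma_j:[0,\infty]\to[0,1]$ that depend only on the design. We require $\gamma_j(0)=0$, $\gamma_1\ge\dots\ge\gamma_n$, and $\gamma_j=0$ for $j>r$. The estimator at time $t$ is
$$f^t=\sum_{j\le r}\gamma_j(t)\frac{Z_j}{\sqrt{n\widehat\mu_j}}\,e_j .$$
We use four examples.

- *Gradient descent* (GD) with step $0<\eta\le1/\widehat\mu_1$: $\gamma_j(t)=1-(1-\eta\widehat\mu_j)^t$ for integer $t$, interpolated linearly.
- *Kernel ridge regression* (KRR): $\gamma_j(t)=\eta t\widehat\mu_j/(1+\eta t\widehat\mu_j)$.
- *Trimmed GD*: $\gamma_j(t)=(2\gamma_j^{\rm GD}(t)-1)_+$. This discards the directions that GD has fitted by less than one half.
- *Spectral cut-off*: $\gamma_j(t)=\min\{1,(t-j+1)_+\}$ for $j\le r$.

### 2.4 Key quantities

For $q\in\{1,2\}$, put
$$B^2(t)=\frac1n\sum_j(1-\gamma_j(t))^2G_j^2,\qquad D_q(t)=\sum_j\gamma_j(t)^q .$$
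Then $\mathbb E_\varepsilon\|f^t-f^*\|_n^2=B^2(t)+\sigma^2D_2(t)/n$. We write $B_g^2$ for the squared bias when $f^*$ is replaced by $g$. For $g\in\mathcal H$,
$$B_g^2(t)=\sum_{j\le r}\widehat\mu_j(1-\gamma_j(t))^2\langle g,e_j\rangle_{\mathcal H}^2.\tag{1}$$

Let $\mathcal N(s)=\sum_j\min\{1,s\mu_j\}$. The critical radius $\epsilon_n$ of [1] is the smallest $\epsilon>0$ with $\sigma^2\mathcal N(\epsilon^{-2})/n\le4R^2\epsilon^2$. Writing $\|\mu_{>k}\|_p=(\sum_{j>k}\mu_j^p)^{1/p}$, we also define
$$M_n(R)=\min_{k\ge0}\Big\{\frac{\sigma^2k}n+R^2\mu_{k+1}\Big\},\qquad
\psi_n=\min_{k\ge1}\Big\{\frac kn+\|\mu_{>k}\|_k\Big\},\qquad
\delta_n=\min\Big\{\psi_n,\frac{\log(en)}n\Big\}.$$
Using the empirical eigenvalues instead gives $\widehat\epsilon_n$ and $\widehat M_n(R)$.

## 3 Discrepancy principle with simultaneous smoothing

### 3.1 The stopping rule

We estimate the variance from the lower half of the spectrum, and denote by $\omega^2$ the signal energy there:
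$$\widehat\sigma^2=\frac1{\lfloor n/2\rfloor}\sum_{j>\lceil n/2\rceil}Z_j^2,\qquad\omega^2=\frac1n\sum_{j>\lceil n/2\rceil}G_j^2 .$$
Fix $q\in\{1,2\}$ and a horizon $T\in[0,\infty]$ that depends only on the design. Let $\tau$ be the first $t\le T$ such that
$$\sum_{j\le k}(1-\gamma_j(t))^2Z_j^2\le2\widehat\sigma^2\big(k+D_q(t)\big)\qquad\text{for all }k\le r,\tag{2}$$
and let $\tau=T$ if there is none. The left side decreases in $t$ and the right side increases. For GD, one therefore iterates until (2) holds and then locates $\tau$ within the last step.

By summation by parts, (2) is equivalent to
$$\sum_{j\le r}w_j(1-\gamma_j(t))^2Z_j^2\le2\widehat\sigma^2\Big(\sum_{j\le r}w_j+D_q(t)\Big)\quad\text{for all }1=w_1\ge\dots\ge w_r\ge0 .$$
The weights $w_j=(\widehat\mu_j/\widehat\mu_1)^\alpha$ give the smoothed residuals of [1], so all exponents are tested together.

The idea of applying the discrepancy principle on every leading eigenspace is due to Jahn; see [8], where it is analyzed for spectral cut-off and related to Lepski's method. We add the term $D_q(t)$, which lets the argument cover any ordered filter, and the variance estimate.

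### 3.2 Fixed-design framework

The noise enters the analysis through the single variable
$$\chi=\max_{0\le k\le n}\Big(\sigma^{-2}\sum_{j\le k}\xi_j^2-\frac{5k}4\Big)+n\,\mathbb I\Big\{\widehat\sigma^2<\frac45\sigma^2\Big\}.$$
Lemma A.2 shows that $\mathbb E_\varepsilon\chi\le C$, and that $\mathbb P_\varepsilon(\chi>u)\le Ce^{-cu}$ for Gaussian noise.

**Theorem 3.1.** *For every ordered filter, every $f^*$ and every realization of the noise,*
$$\|f^\tau-f^*\|_n^2+\frac1n\sum_j\gamma_j(\tau)^q\xi_j^2\le C_0\Big(\inf_{t\le T}\Big\{B^2(t)+\frac{\sigma^2D_q(t)}n\Big\}+\omega^2+\frac{\sigma^2\chi}n\Big),\tag{3}$$
*where $C_0$ is numeric. The term $\omega^2$ can be dropped if $\omega\le\sigma$, or if $\sigma$ is used in place of $\widehat\sigma$.*

*Proof.* Fix $t\le T$ and write $D=D_q$. We use repeatedly that
$$\sum_{j\le k}\xi_j^2\le\sigma^2(5k/4+\chi),\qquad k\le n.\tag{4}$$

We first show that
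$$D(\tau)\le D(t)+4nB^2(t)/\sigma^2+\chi.\tag{5}$$
This is clear if $\tau\le t$. It is also clear if $\widehat\sigma^2<4\sigma^2/5$, since then $D\le n\le\chi$. Otherwise take $s\in[t,\tau)$. Condition (2) fails at time $s$ for some $k$. From $(x+y)^2\le5x^2+\frac54y^2$ and (4),
$$2\widehat\sigma^2(k+D(s))<5nB^2(t)+\tfrac{25}{16}\sigma^2k+\tfrac54\sigma^2\chi .$$
Since $2\widehat\sigma^2\ge\frac85\sigma^2\ge\frac{25}{16}\sigma^2$, we get $D(s)\le4nB^2(t)/\sigma^2+\chi$. Letting $s\uparrow\tau$ proves (5).

The numbers $\gamma_j(\tau)^q$ lie in $[0,1]$ and are non-increasing in $j$. Summation by parts in (4) gives
$$\sum_j\gamma_j(\tau)^q\xi_j^2\le\sigma^2\big(\tfrac54D(\tau)+\chi\big).\tag{6}$$

We turn to the bias. If $\tau\ge t$, then $B^2(\tau)\le B^2(t)$. If $\tau<t$, then (2) holds at $\tau$ by continuity. Let $k=\#\{j:\gamma_j(t)\ge1/2\}$, so that
$$k\le\min\{r,4D(t)\},\qquad\sum_{j>k}G_j^2\le4nB^2(t).\tag{7}$$
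Using $G_j^2\le2Z_j^2+2\xi_j^2$ for $j\le k$, and then (2) and (4), we find
$$nB^2(\tau)\le20\widehat\sigma^2D(t)+10\sigma^2D(t)+2\sigma^2\chi+4nB^2(t).$$
Since $\lfloor n/2\rfloor\ge n/3$, inequality (4) gives $\widehat\sigma^2\le6\omega^2+8\sigma^2+6\sigma^2\chi/n$. As $D(t)\le n$, this yields
$$\widehat\sigma^2D(t)\le6n\omega^2+8\sigma^2D(t)+6\sigma^2\chi .$$
Now (3) follows from (5), (6) and $\|f^\tau-f^*\|_n^2\le2B^2(\tau)+2n^{-1}\sum_j\gamma_j(\tau)^q\xi_j^2$.

The term $\omega^2$ arose only from $\widehat\sigma^2$, so it is absent when $\sigma$ is used. Finally, suppose $\omega\le\sigma$. If $D(t)\le n/8$, then (7) gives $\omega^2\le4B^2(t)$. Otherwise $\omega^2\le8\sigma^2D(t)/n$. ∎

Let $\tau_{\rm in}$ be the rule with $q=2$ and $T=\infty$. For this rule the infimum in (3) is exactly the oracle risk $\inf_t\mathbb E_\varepsilon\|f^t-f^*\|_n^2$.

**Corollary 3.2.** *Let $f^*\in\mathbb B(R)$. Suppose that $n\ge2R^2/\sigma^2$, or that $\sigma$ is used in place of $\widehat\sigma$. Put $\Phi=R^2\widehat\epsilon_n^2$ for GD and KRR, and $\Phi=\widehat M_n(R)$ for trimmed GD and spectral cut-off. Then*
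$$\mathbb E_\varepsilon\|f^{\tau_{\rm in}}-f^*\|_n^2\lesssim\Phi+\sigma^2/n .$$
*For Gaussian noise and every $u>0$, $\|f^{\tau_{\rm in}}-f^*\|_n^2\lesssim\Phi+\sigma^2u/n$ with probability at least $1-Ce^{-cu}$.*

*Proof.* We have $\omega^2\le R^2\widehat\mu_{\lceil n/2\rceil+1}\le2R^2/n$, so $\omega^2$ can be dropped. Lemma A.1 bounds the oracle risk by $8\Phi$; for GD and KRR take $\eta t=\widehat\epsilon_n^{-2}$. Apply Lemma A.2. ∎

Under the hypotheses of [1, Theorem 4.2], the smoothed radius defined there satisfies $\widehat\epsilon_n^2\le C'\widehat\epsilon_{n,\alpha}^2$, with $C'$ depending on the regularity constant [1, Lemma G.2]. Taking $u=nR^2\widehat\epsilon_{n,\alpha}^2/\sigma^2$ shows that $\tau_{\rm in}$ attains the error bound of that theorem for every admissible $\alpha$. The exponent in the failure probability contains $\widehat\epsilon_{n,\alpha}^2$ in place of $\widehat\epsilon_{n,\alpha}^{2(1+\alpha)}$. For trimmed GD, Corollary 3.2 matches the lower bound of Theorem 4.2(a) for every Gram matrix with $R^2\widehat\mu_1\ge\sigma^2/n$.

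## 4 Random design and optimality for every spectrum

### 4.1 A horizon read from the Gram matrix

To pass from $\|\cdot\|_n$ to $\|\cdot\|_2$, we need to know down to which scale the sample represents $\mathbb P_X$. Define
$$h=\min\{k\ge1:n\widehat\mu_k\le k\},\qquad L=\min\{h,\log(en)\}.$$

**Theorem 4.1 (Change of norm).** *There are functions $A_1,\dots,A_n\ge1$ of the design such that $A_i$ does not depend on $x_i$ and $\mathbb P(A_i>u)\le Ce^{-cu}$, with numeric constants. With $A=\min_iA_i$, almost surely*
$$\|g\|_2^2\le A\Big(\|g\|_n^2+\frac Ln\|g\|_{\mathcal H}^2\Big)\qquad\text{for all }g\in\mathcal H.$$

The proof is in Appendix B. The standard comparison [20, Theorem 14.1] has a squared critical radius in place of $L/n$, and matrix Chernoff bounds give $\log n/n$. Neither is small enough for every spectrum.

Let $\tau_{\rm out}$ be the rule (2) with
$$q=1,\qquad T=\sup\{t:\gamma_j(t)\le n\widehat\mu_j/L\ \text{ for all }j\}.\tag{8}$$
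It is computed from $K_n$ and the responses alone.

### 4.2 Related work

In fixed design with known variance, Kneip [10] proved oracle inequalities for Mallows' criterion over ordered smoothers. That criterion minimizes over the whole path. Jahn [8] proved an oracle inequality in probability for spectral cut-off with arbitrary singular values. Theorem 3.1 is closest to the latter. Its pathwise form is what allows us to combine it with Theorem 4.1.

In random design, the closest result is that of Nguyen and Mücke [13], who also test several smoothings at once. Their guarantee allows the threshold constants to depend on the parameters of the model. They also treat random features, which we do not. The Lepski rule of [3] adapts to the source condition and to the effective dimension.

When $\mathbb P_X$ is known, the minimax risk is well understood [14]. In fixed design, the critical radius gives its order for regular kernels [22]. Optimally tuned spectral cut-off is known to compare favorably with ridge regression and other filters [6, 9], and Proposition 4.6 is an instance of this effect. A logarithmic price for not knowing the marginal distribution was found in classification in [7]. Theorem 4.2(b) shows a similar phenomenon in kernel regression.

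### 4.3 Optimality result

Let $\mu$ be any non-increasing non-negative sequence with $\sum_j\mu_j\le1$. Take the linear kernel on the unit ball of $\ell_2$; every kernel satisfying Assumption 2 embeds in it through its feature map. Let $\mathcal P(\mu)$ be the set of design laws whose $j$th eigenvalue is at most $\mu_j$ for all $j$. For Gaussian noise, define
$$\mathfrak M_n=\inf_{\widehat f}\ \sup_{\mathbb P_X\in\mathcal P(\mu)}\ \sup_{f^*\in\mathbb B(R)}\mathbb E\|\widehat f-f^*\|_2^2 .$$
The estimators in the infimum may use $\mu$, $R$ and $\sigma$.

**Theorem 4.2 (Lower bounds).** *Let the noise be Gaussian.*

(a) *For every kernel, every $\mathbb P_X$ and every estimator, $\sup_{f^*\in\mathbb B(R)}\mathbb E\|\widehat f-f^*\|_2^2\ge M_n(R)/32$. The same holds in fixed design with $\|\cdot\|_n$ and $\widehat M_n(R)$.*

(b) *For every $\mu$, $n$, $R$ and $\sigma$,*
$$\mathfrak M_n\gtrsim M_n(R)+\min\{R^2,\sigma^2\}\min\{\mu_1,\psi_n\}.$$

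Part (a) is classical and is included for completeness. Both parts are proved in Appendix D.

**Theorem 4.3 (Upper bound).** *Let $f^*\in L_2(\mathbb P_X)$. For every $g\in\mathcal H$, with $R=\|g\|_{\mathcal H}$,*
$$\mathbb E\|f^{\tau_{\rm out}}-f^*\|_2^2\lesssim\|g-f^*\|_2^2+\Phi(g)+R^2\delta_n+\frac{\sigma^2}n,\tag{9}$$
*where one may take*

(a) *$\Phi(g)=M_n(R)$ for trimmed GD and spectral cut-off;*

(b) *$\Phi(g)=\inf_{s>0}\{R^2/s+\sigma^2\mathcal N(s)/n\}\le5R^2\epsilon_n^2$ for GD, KRR and trimmed GD;*

(c) *$\Phi(g)=\inf_{t\in\mathbb N}\{\|(I-\eta\Sigma)^tg\|_2^2+\sigma^2\mathcal N(\eta t)/n\}$ for GD and trimmed GD with a deterministic step $\eta\le1$.*

The proof is in Appendix C.

**Corollary 4.4.** *Let $\mu$ be any sequence as above with $n\mu_1\ge\max\{\log(en),\sigma^2/R^2\}$. Use trimmed GD or spectral cut-off. For every kernel and design law whose eigenvalues are bounded by $\mu$,*
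$$\sup_{f^*\in\mathbb B(R)}\mathbb E\|f^{\tau_{\rm out}}-f^*\|_2^2\lesssim\max\{1,R^2/\sigma^2\}\,\mathfrak M_n .$$
*Moreover, $\mathfrak M_n\asymp\psi_n$ whenever $\mu_1\ge\psi_n$, with constants depending only on $R$ and $\sigma$.*

*Proof.* Take $g=f^*$ in Theorem 4.3(a). The bound is monotone in $\mu$ and $R$. The hypothesis gives $\sigma^2/n\le M_n(R)$ and $\delta_n\le\min\{\mu_1,\psi_n\}$, so Theorem 4.2(b) proves the first claim. The second follows from the same two theorems and $M_n(R)+R^2\delta_n+\sigma^2/n\le3\max\{R^2,\sigma^2\}\psi_n$. ∎

For a fixed nonzero $\mu$, both conditions on $\mu_1$ hold for all large $n$. There is also a statement for each single design law. If $M_n(R)\ge(R^2\log(en)+\sigma^2)/n$, then (9) matches Theorem 4.2(a) with a constant independent of $R/\sigma$.

### 4.4 Consequences for particular spectra

For regular kernels no trimming is needed. Suppose $\sum_{j>k}\mu_j\le C'k\mu_{k+1}$ for all $k\ge1$. Then $\mathcal N(s)\le(1+C')k$ for $s\le1/\mu_{k+1}$. The quantity in Theorem 4.3(b) is therefore at most $(1+C')(M_n(R)+\sigma^2/n)$.

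Under polynomial decay, the rule also adapts to smoothness on both sides of $\mathcal H$.

**Corollary 4.5.** *Suppose that $\mu_j\le C'j^{-\beta}$ with $\beta>1$, and that $f^*=T_{\mathbb K}^\vartheta w$ with $\|w\|_2\le1$ and $2\vartheta+1/\beta>1$. Then GD and trimmed GD with $\eta=1$ satisfy*
$$\mathbb E\|f^{\tau_{\rm out}}-f^*\|_2^2=O\big(n^{-2\vartheta\beta/(2\vartheta\beta+1)}\big).$$

*Proof.* Let $s=\lceil n^{\beta/(2\vartheta\beta+1)}\rceil$ and note that $\mathcal N(s)=O(s^{1/\beta})$. If $\vartheta\ge1/2$, use (c) with $g=f^*$ and $t=s$; the squared bias is $O(s^{-2\vartheta})$. If $\vartheta<1/2$, use (b), with $g$ the projection of $f^*$ onto the eigenfunctions with $\mu_j\ge1/s$. Then $\|g-f^*\|_2^2\le s^{-2\vartheta}$, $\|g\|_{\mathcal H}^2\le s^{1-2\vartheta}$ and $\delta_n=O(1/s)$. ∎

This is the usual optimal rate under source and capacity conditions [4].

For irregular spectra, $\psi_n$ can be of larger order than $M_n$. Take $R=\sigma=1$, $\mu_1=1/2$, $\mu_2=\dots=\mu_{n+1}=1/(2n)$, and all other $\mu_j=0$. If $\mathbb P_X$ is known, estimating the first coefficient by a sample mean gives risk $O(1/n)$. On the other hand,
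$$n\psi_n=\min_k\Big\{k+\tfrac12(n+1-k)_+^{1/k}\Big\}\asymp\frac{\log n}{\log\log n}.$$
By Theorem 4.2(b), no estimator ignorant of $\mathbb P_X$ can satisfy (9), in case (a), with $1/n$ in place of $\delta_n$.

The last result explains why Corollary 4.4 uses a trimmed filter. It is proved in Appendix E.

**Proposition 4.6.** *Let $R=\sigma=1$ and let the noise be Gaussian. For every $n$ there are a kernel, a design law and an $f^*\in\mathbb B(1)$ with $\epsilon_n^2\gtrsim n^{-1/2}$ such that*
$$\mathbb E\inf_t\|f^t-f^*\|_2^2\gtrsim n^{-2/3}\ \text{ for GD and KRR},\qquad
\mathbb E\|f^{\tau_{\rm out}}-f^*\|_2^2\lesssim\frac{\log(en)}n\ \text{ for trimmed GD}.$$

## 5 Conclusion

Testing all monotone smoothings of the residuals removes the smoothing exponent and the eigenvalue conditions of [1], and the variance can be estimated from the same residual coordinates. With the horizon (8), the rule is also valid out of sample. With a trimmed filter, it is minimax-optimal for every spectrum.

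Several questions remain. When $R/\sigma\to\infty$, we do not know the exact order of the term $R^2\delta_n$. We have assumed a constant noise variance. Like the rule of [1], ours uses the eigendecomposition of $K_n$, so the gain is statistical rather than computational. We have not optimized the constants or tested the rule numerically.

## Appendix A Useful results

We use three published inequalities.

**(F1)** [21, Theorem 2; 11, Lemma 1]. Let $P$ be an orthogonal projection of rank $k$ that does not depend on the noise, and put $U=\|P\varepsilon\|^2/\sigma^2-k$. Then $\mathbb E_\varepsilon|U|^{2b}\le Ck^b$. For Gaussian noise, $\mathbb P_\varepsilon(|U|>x)\le2e^{-cx}$ when $x\ge k/10$.

**(F2)** [18, Lemma 3.4]. Independent bounded symmetric random matrices $X_i$ satisfy $\mathbb E\operatorname{tr}\exp(\sum_iX_i)\le\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{X_i})$.

**(F3)** [18, Corollary 5.2]. If moreover the $X_i$ are $d\times d$, $0\preceq X_i\preceq I$ and $\|\sum_i\mathbb EX_i\|\le a$, then $\mathbb P(\|\sum_iX_i\|\ge u)\le d(ea/u)^u$ for $u\ge a$.

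**Lemma A.1.** *Let $g\in\mathbb B(R)$.*

(i) *For GD and KRR, $\gamma_j(t)\le\min\{1,\eta t\widehat\mu_j\}$ and $B_g^2(t)\le R^2/(\eta t)$.*

(ii) *Trimming GD does not increase $\gamma_j(t)$, and multiplies $B_g^2(t)$ by at most $4$.*

(iii) *For trimmed GD and spectral cut-off, and each $k\ge0$, some $t\in[0,\infty]$ has $D_q(t)\le k$ and $B_g^2(t)\le8R^2\widehat\mu_{k+1}$.*

*Proof.* (i) The bound on $\gamma_j$ is clear for KRR. For GD it is Bernoulli's inequality, which interpolation preserves. By (1), it remains to show $\widehat\mu_j(1-\gamma_j(t))^2\le1/(\eta t)$. This is immediate for KRR, and for GD when $t<1$. For GD with $t\ge1$, the left side is at most $\widehat\mu_je^{-2\eta\widehat\mu_j\lfloor t\rfloor}\le1/(2e\eta\lfloor t\rfloor)$.

(ii) For $x\in[0,1]$ we have $(2x-1)_+\le x$ and $1-(2x-1)_+\le2(1-x)$.

(iii) For cut-off take $t=k$. For trimmed GD take $t=1/(2\eta\widehat\mu_{k+1})$. Then $\gamma_j(t)=0$ for $j>k$, and (i) and (ii) bound the bias. ∎

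**Lemma A.2.** *We have $\mathbb P_\varepsilon(\chi>u)\le Cu^{-b}$, and hence $\mathbb E_\varepsilon\chi\le C$. For Gaussian noise, $\mathbb P_\varepsilon(\chi>u)\le Ce^{-cu}$.*

*Proof.* Put $a_l=(9/8)^l$ and $k_l=\min\{n,\lfloor a_l\rfloor\}$ for $l\ge0$. Given $1\le k\le n$, let $l$ be the smallest index with $a_l\ge k$. Then $k\le k_l$ and $5k/4\ge k_l+a_l/9$. If the maximum in $\chi$ exceeds $u>0$, it follows that for some $l$,
$$\sigma^{-2}\sum_{j\le k_l}\xi_j^2-k_l>u+a_l/9 .$$
By (F1), this has probability at most $C\sum_la_l^b(u+a_l/9)^{-2b}\le Cu^{-b}$. In the Gaussian case the bound is $2\sum_le^{-c(u+a_l/9)}$.

For the second term of $\chi$ we may assume $n\ge20$. Let $m=\lfloor n/2\rfloor$. The span of the last $m$ eigenvectors contains a subspace of dimension $m-1$ orthogonal to the signal. If $P$ projects onto it, then $m\widehat\sigma^2\ge\|P\varepsilon\|^2$. Since $m-1-4m/5\ge m/10$, (F1) bounds $\mathbb P_\varepsilon(\widehat\sigma^2<4\sigma^2/5)$ by $Cn^{-b}$, and by $2e^{-cn}$ in the Gaussian case. This term of $\chi$ never exceeds $n$, so it has the claimed tails. ∎

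Put $\nu_k=\|\Pi_k^\perp\widehat\Sigma\Pi_k^\perp\|$. The min-max principle gives $\widehat\mu_{k+1}\le\nu_k$.

**Lemma A.3.** *Let $k\ge0$, $p\ge1$ and $s=p+n\|\mu_{>k}\|_p$. Then $\mathbb P(n\nu_k>3u)\le2e^{-u}$ for $u\ge e^3s$. Consequently,*
$$(\mathbb E\nu_k^2)^{1/2}\lesssim\mu_{k+1}+\delta_n,\qquad(\mathbb EL^2)^{1/2}\lesssim n\delta_n.\tag{10}$$

*Proof.* For $l\ge0$ let $I_l=\{j>k:s8^{-l-1}<n\mu_j\le s8^{-l}\}$. These sets cover all $j>k$ with $\mu_j>0$, and $|I_l|\le8^{(l+1)p}$. Denote by a superscript $(l)$ the projection onto the $\phi_j$ with $j\in I_l$. Almost surely, $\Pi_k^\perp z_i=\sum_lz_i^{(l)}$. Set
$$w_{il}=\|z_i^{(l)}\|^2+2^{-l},\qquad\widetilde z_{il}=z_i^{(l)}/\sqrt{w_{il}} .$$
Since $\sum_lw_{il}\le3$, Cauchy–Schwarz gives $\langle v,\Pi_k^\perp z_i\rangle^2\le3\sum_l\langle v^{(l)},\widetilde z_{il}\rangle^2$ for every $v$. Summing over $i$, we obtain
$$n\nu_k\le3\sup_l\Big\|\sum_i\widetilde z_{il}\otimes\widetilde z_{il}\Big\| .$$
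Here $\|\widetilde z_{il}\|\le1$, and the expectation of the $l$th sum has norm at most $2^ls8^{-l}=s4^{-l}$. By (F3), for $u\ge e^3s$ that sum has norm at least $u$ with probability at most
$$8^{(l+1)p}4^{-lu}e^{-2u}\le2^{-l}e^{-u}.$$
A union bound proves the tail estimate. In particular, $(\mathbb E\nu_k^2)^{1/2}\lesssim p/n+\|\mu_{>k}\|_p$.

For $p=\log(en)$, the bound $\sum_j\mu_j\le1$ gives
$$\|\mu_{>k}\|_p\le e\max\{\mu_{k+1},1/n\}.\tag{11}$$
If $p$ is instead the minimizer in $\psi_n$, then $\|\mu_{>k}\|_p\le p^{1/p}\mu_{k+1}+\|\mu_{>p}\|_p$. These two choices prove the first bound in (10). For the second, use $L\le\log(en)$, together with $h\le p+1+n\nu_p$ for the same minimizer $p$. ∎

## Appendix B Proof of Theorem 4.1

All inner products in this appendix are those of $\mathcal H$. Let $S_i=\sum_{l\le i}z_l\otimes z_l$. We follow the resolvent of $S_i$ through rank-one updates. This device is used in [16] for covariance estimation and in [12] for ridge regression.

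**Lemma B.1.** *Let $\lambda\ge1$, $\|u\|=1$ and $v=\Sigma^{1/2}u$. For all $m\ge1$ and $x>0$,*
$$\mathbb P\big(m\langle v,(S_m+\lambda)^{-1}v\rangle\ge x\big)\le e^{2\lambda-\lambda x/2}.$$

*Proof.* We may assume $v\ne0$. Put
$$Q_i=(S_i+\lambda)^{-1},\qquad a_i=\langle v,Q_iv\rangle,\qquad\Delta_i=\langle Q_{i-1}v,z_i\rangle^2/a_{i-1}^2 .$$
The $a_i$ are positive and non-increasing, and $\langle z_i,Q_{i-1}z_i\rangle\le1/\lambda$. Cauchy–Schwarz gives $\Delta_i\le1/(\lambda a_{i-1})$, and also
$$\mathbb E[\Delta_i\mid z_1,\dots,z_{i-1}]=\frac{\|\Sigma^{1/2}Q_{i-1}v\|^2}{a_{i-1}^2}\ge\frac{\langle u,\Sigma^{1/2}Q_{i-1}v\rangle^2}{a_{i-1}^2}=1 .$$
By the Sherman–Morrison formula,
$$\frac1{a_i}-\frac1{a_{i-1}}\ge\frac{a_{i-1}-a_i}{a_{i-1}^2}=\frac{\Delta_i}{1+\langle z_i,Q_{i-1}z_i\rangle}\ge\frac{\Delta_i}2 .$$

Let $\theta=\lambda x/m$ and $J_i=\mathbb I\{a_{i-1}\ge x/m\}$. Then $0\le\theta J_i\Delta_i\le1$. Since $e^{-y}\le1-y/2$ on $[0,1]$, successive conditioning gives
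$$\mathbb E\exp\Big(\theta\sum_{i\le m}J_i(1/2-\Delta_i)\Big)\le1 .$$
On the event $\{a_m\ge x/m\}$, every $J_i$ equals one and $\sum_i\Delta_i\le2/a_m\le2m/x$. The exponent is then at least $\lambda x/2-2\lambda$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 4.1.* Let $m=n-1\ge n/2$. By symmetry, it suffices to construct $A_n$ from $z_1,\dots,z_m$ so that $\Sigma\preceq A_n(\widehat\Sigma+L/n)$.

*The scale $h$.* Define
$$A'=\sup_{k\ge1}\big\|m\,\Pi_k\Sigma^{1/2}(S_m+k)^{-1}\Sigma^{1/2}\Pi_k\big\| .$$
The unit sphere of a $k$-dimensional space has a $1/4$-net with at most $9^k$ points. The norm of a positive operator is at most twice the maximum of its quadratic form over such a net [19, Lemmas 5.2 and 5.4]. Lemma B.1 with $\lambda=k$ therefore gives, for $x\ge12$,
$$\mathbb P(A'>2x)\le\sum_{k\ge1}e^{-k(x/2-5)}\le2e^{5-x/2}.$$
By the definition of $A'$, we have $m\Sigma\Pi_k\preceq A'(S_m+k)$ for every $k$. Since $S_m\preceq n\widehat\Sigma$, the choice $k=h$ gives
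$$n\Sigma\Pi_h\preceq2A'(n\widehat\Sigma+h).\tag{12}$$
The range of $\Pi_h$ contains a unit vector orthogonal to all $e_j$ with $j<h$. Evaluating (12) at this vector yields $n\mu_h\le2A'(n\widehat\mu_h+h)\le4A'h$. Hence
$$\Sigma\preceq\Sigma\Pi_h+\mu_hI\preceq6A'(\widehat\Sigma+h/n).$$

*The scale $\log(en)$.* Put $\Sigma'=S_m/m\preceq2\widehat\Sigma$ and $\nu'=\|\Pi_n^\perp\Sigma'\Pi_n^\perp\|\le2\nu_n$. Let $\zeta$ be the positive part of the largest eigenvalue of $\Pi_n(\Sigma-2\Sigma')\Pi_n$. For $g\in\mathcal H$,
$$\langle g,\Sigma g\rangle\le2\langle\Pi_ng,\Sigma'\Pi_ng\rangle+(\zeta+\mu_{n+1})\|g\|^2\le4\langle g,\Sigma'g\rangle+(4\nu'+\zeta+1/n)\|g\|^2 .$$
On the range of $\Pi_n$, the inequality $e^{-y}\le1-y/2$ gives $\log\mathbb E\exp(-\Pi_nz_i\otimes\Pi_nz_i)\preceq-\Sigma\Pi_n/2$. Apply (F2) to these $m$ matrices and the constant matrix $m\Sigma\Pi_n/2$. The expected trace exponential is at most $n$, so
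$$\mathbb P(m\zeta/2>\log n+u)\le e^{-u}.$$
Together with Lemma A.3 and (11), this shows that $A''=n(4\nu'+\zeta+1/n)/\log(en)$ has an exponential tail with numeric constants. We also have $\Sigma\preceq(8+A'')(\widehat\Sigma+\log(en)/n)$.

The variable $A_n=6A'+A''+8$ has all the required properties. ∎

## Appendix C Proof of Theorem 4.3

Write $\tau=\tau_{\rm out}$ and $d=f^*-g$. Let $d_j$ be the coordinates of $(d(x_i))_i$ in the basis $(\widehat u_j)$.

*A pathwise bound.* We have
$$f^\tau-g=-\Big(g-\sum_{j\le r}\gamma_j(\tau)\langle g,e_j\rangle_{\mathcal H}e_j\Big)+\sum_{j\le r}\gamma_j(\tau)\frac{d_j+\xi_j}{\sqrt{n\widehat\mu_j}}e_j .$$
The first term has $\mathcal H$-norm at most $R$. By (8), $\gamma_j(\tau)\le n\widehat\mu_j/L$, and so
$$\frac Ln\|f^\tau-g\|_{\mathcal H}^2\le\frac{2LR^2}n+4\|d\|_n^2+\frac4n\sum_j\gamma_j(\tau)\xi_j^2.\tag{13}$$

All four filters satisfy $B_g^2(T)\le4R^2L/n$. For GD, KRR and trimmed GD this follows from Lemma A.1, since $\eta T\ge n/L$. For cut-off it follows from $T\ge\#\{j:n\widehat\mu_j\ge L\}$. Therefore, for every $t$,
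$$B^2(\min\{t,T\})\le2\|d\|_n^2+2B_g^2(t)+8R^2L/n .$$
In addition, $\omega^2\le2\|d\|_n^2+4R^2/n$.

Apply Theorem 4.1 to $f^\tau-g$, then use (13) and Theorem 3.1. With $O_g=\inf_{t\ge0}\{B_g^2(t)+\sigma^2D_1(t)/n\}$, we obtain
$$\|f^\tau-f^*\|_2^2\lesssim\|d\|_2^2+A\Big(\|d\|_n^2+\frac{R^2L}n+\frac{\sigma^2\chi}n+O_g\Big).\tag{14}$$

*Expectations.* Recall that $A\le A_i$ and that $A_i$ is independent of $x_i$. For a function $F\ge0$ and a random variable $W\ge0$, it follows that
$$\mathbb E\Big[\frac An\sum_iF(x_i)\Big]\lesssim\mathbb EF(x_1),\qquad\mathbb E[AW]\lesssim(\mathbb EW^2)^{1/2}.\tag{15}$$
Thus $\mathbb E[A\|d\|_n^2]\lesssim\|d\|_2^2$, and $\mathbb E[AL]\lesssim n\delta_n$ by (10). Conditioning on the design and using Lemma A.2 gives $\mathbb E[A\chi]\lesssim1$. It remains to prove $\mathbb E[AO_g]\lesssim\Phi(g)+R^2\delta_n$. By Lemma A.1(ii), parts (b) and (c) for trimmed GD follow from the bounds for GD.

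(a) Lemma A.1(iii) gives $O_g\le8R^2\nu_k+\sigma^2k/n$ for each $k$. Apply (15) and (10), and minimize over $k$.

(b) Fix $s>0$, and put $t=s/\eta$ and $k=\#\{j:s\mu_j>1\}$. Lemma A.1(i) gives $B_g^2(t)\le R^2/s$. Combined with Ky Fan's principle, it also gives
$$D_1(t)\le k+s\sum_{j>k}\widehat\mu_j\le k+\frac sn\sum_i\|\Pi_k^\perp z_i\|_{\mathcal H}^2 .$$
By (15), $\mathbb E[AD_1(t)]\lesssim\mathcal N(s)$.

(c) If $\eta t>n$, use (b) with $s=n$ and note that $1/n\le\delta_n$. So assume $\eta t\le n$. The term $D_1(t)$ was bounded in (b).

Put $g_l=(I-\eta\Sigma)^lg$ and $\widehat g_l=(I-\eta\widehat\Sigma)^lg$. Then $B_g^2(t)=\|\widehat g_t\|_n^2$, and
$$\widehat g_t-g_t=\eta\sum_{l<t}(I-\eta\widehat\Sigma)^{t-1-l}(\Sigma-\widehat\Sigma)g_l .$$
For $x\in[0,1]$ we have $\eta x\sum_{l\ge0}(1-\eta x)^{2l}\le1$. Cauchy–Schwarz in an eigenbasis of $\widehat\Sigma$ therefore gives
$$\|\widehat g_t-g_t\|_n^2\le W:=\eta\sum_{l<t}\|(\widehat\Sigma-\Sigma)g_l\|_{\mathcal H}^2 .$$
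The variable $W$ is the squared norm of the centered average of the i.i.d. vectors $V_i=(\sqrt\eta\,g_l(x_i)z_i)_{l<t}\in\mathcal H^t$. They satisfy $\|V_i\|^2\le\eta tR^2\le nR^2$ and $\mathbb E\|V_i\|^2\le\eta\sum_l\|g_l\|_2^2\le R^2$. With $\bar V=V_1-\mathbb EV_1$, expanding the fourth moment gives
$$\mathbb EW^2\le\frac{3(\mathbb E\|\bar V\|^2)^2}{n^2}+\frac{\mathbb E\|\bar V\|^4}{n^3}\le\frac{7R^4}{n^2}.$$
Since $B_g^2(t)\le2\|g_t\|_n^2+2W$, (15) yields $\mathbb E[AB_g^2(t)]\lesssim\|g_t\|_2^2+R^2/n$. ∎

## Appendix D Proof of Theorem 4.2

(a) We use Assouad's method. Fix $k\ge1$ with $\mu_k>0$, and let $\Delta^2=\frac14\min\{\sigma^2/n,R^2\mu_k/k\}$. For $\theta\in\{\pm1\}^k$, the function $f_\theta=\Delta\sum_{j\le k}\theta_j\phi_j/\sqrt{\mu_j}$ belongs to $\mathbb B(R)$. The functions $\phi_j/\sqrt{\mu_j}$ are orthonormal in $L_2(\mathbb P_X)$.

Flipping one sign gives Kullback–Leibler divergence $2n\Delta^2/\sigma^2\le1/2$, hence total variation at most $1/2$. Under the uniform prior, each sign is thus guessed wrongly with probability at least $1/4$. The maximal risk is at least
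$$k\Delta^2/4=\tfrac1{16}\min\{\sigma^2k/n,R^2\mu_k\}.$$
Let $k_*$ be the largest $k\ge1$ with $\sigma^2k/n\le R^2\mu_k$, or $0$ if there is none. The choices $k_*$ and $k_*+1$ give the lower bounds $\sigma^2k_*/(16n)$ and $R^2\mu_{k_*+1}/16$. Their average is at least $M_n(R)/32$. In fixed design, use $e_j$ and $\widehat\mu_j$ in place of $\phi_j$ and $\mu_j$.

(b) The law with mass $\mu_j$ at the $j$th basis vector, and the remaining mass at the origin, belongs to $\mathcal P(\mu)$. By (a),
$$\mathfrak M_n\ge M_n(R)/32\ge\rho^2M/32,\qquad\text{where }\rho=\min\{R,\sigma\},\quad M=\min_{k\ge0}\{k/n+\mu_{k+1}\}.$$

*Reduction.* If $k=0$ attains $M$, then $M=\mu_1$ and we are done. Otherwise fix a minimizer $k\ge1$ and set
$$\Lambda=\inf_{p\ge1}\{p+n\|\mu_{>k}\|_p\},\qquad a=\min\{\Lambda/25,\ n\mu_1\}.$$
Using the index $\max\{k,\lceil p\rceil\}\le k+p$ in the definition of $\psi_n$ shows that $n\psi_n\le k+\Lambda$. Hence $\min\{\mu_1,\psi_n\}\le(k+25a)/n$.

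If $a<\max\{1,n\mu_{k+1}\}$, the last quantity is at most $26M$ and we are done. So assume $a\ge\max\{1,n\mu_{k+1}\}$. Since $k/n\le M$, it suffices to prove $\mathfrak M_n\ge\rho^2a/(16n)$.

We have $\sum_{j>k}(n\mu_j/a)^{9a}>e^{24a}$. Otherwise the choice $p=9a$ would give $\Lambda\le(9+e^{8/3})a<25a$. Choose a finite set $J\subset\{j>k:\mu_j>0\}$ such that
$$\sum_{j\in J}(n\mu_j/a)^{9a}\ge e^{24a}.\tag{16}$$

*The family of models.* We hide one atom that carries signal among many lighter atoms that carry none. Let $J_0=J\cup\{0\}$, $p_0=a/n$, and $p_j=\mu_j\le p_0$ for $j\in J$. Take orthonormal vectors $(v_j)_{j\in J_0}$.

For a permutation $\pi$ of $J_0$, the design puts mass $p_j$ at $v_{\pi(j)}$ and the remaining mass at the origin. This law belongs to $\mathcal P(\mu)$, because $p_0\le\mu_1$ and $1\notin J$. The regression function is $\rho\langle v_{\pi(0)},\cdot\rangle\in\mathbb B(R)$. Let $P_\pi$ be the law of the sample.

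Given an estimator, let $E_i=\{\widehat f(v_i)\ge\rho/2\}$, and let $\alpha_j$ be the average of $P_\pi(E_{\pi(j)})$ over $\pi$. The average risk is at least
$$\frac{\rho^2}4\Big(p_0(1-\alpha_0)+\sum_{j\in J}p_j\alpha_j\Big).\tag{17}$$
If $\alpha_0\le1/2$, this is at least $\rho^2a/(8n)$. Assume from now on that $\alpha_0>1/2$.

*Exchanging two atoms.* Fix $j\in J$, and let $\pi'$ be $\pi$ with the values $\pi(0)$ and $\pi(j)$ exchanged. Let $N_0$ and $N_j$ count the observations at $v_{\pi(0)}$ and $v_{\pi(j)}$. Then
$$\frac{dP_{\pi'}}{dP_\pi}=(p_j/p_0)^{N_0-N_j}e^U,$$
where $U$ is the log-likelihood ratio of the responses. Under $P_\pi$ and given the design, $U$ is Gaussian with mean $-s/2$ and variance $s=(N_0+N_j)\rho^2/\sigma^2$.

We have $\mathbb EN_0=a$ and $\mathbb Es\le2a$, so $\mathbb E|U|\le a+\sqrt{2a}\le3a$. By Markov's inequality, the event $\{N_0\le8a,\ U\ge-24a\}$ has $P_\pi$-probability at least $3/4$. On this event the likelihood ratio is at least $(p_j/p_0)^{8a}e^{-24a}$. Since $\pi'(j)=\pi(0)$,
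$$P_{\pi'}(E_{\pi'(j)})\ge(p_j/p_0)^{8a}e^{-24a}\big(P_\pi(E_{\pi(0)})-\tfrac14\big).$$
The map $\pi\mapsto\pi'$ is a bijection, so averaging gives $\alpha_j\ge\frac14(p_j/p_0)^{8a}e^{-24a}$. As $8a+1\le9a$, inequality (16) yields $\sum_{j\in J}p_j\alpha_j\ge p_0/4$. Thus (17) is at least $\rho^2a/(16n)$. ∎

## Appendix E Proof of Proposition 4.6

Use the linear kernel and orthonormal vectors $v_0,\dots,v_n$. Put mass $n^{-2/3}/2$ at $v_0$, mass $1/(2n)$ at each other $v_j$, and the rest at the origin. Let $f^*=\langle v_0,\cdot\rangle$.

We have $\mathcal N(s)\ge\min\{n,s/2\}$, so $\epsilon_n^2\gtrsim n^{-1/2}$. We also have $M_n(1)\le2/n$, so Theorem 4.3(a) gives the bound for trimmed GD.

Let $N_j$ be the number of observations at $v_j$, and let $\bar y_j$ be their mean response, taken to be zero if $N_j=0$. For GD and KRR,
$$f^t(v_j)=\Gamma_t(N_j/n)\,\bar y_j,$$
where $\Gamma_t$ is non-negative and concave on $[0,\widehat\mu_1]$, with $\Gamma_t(0)=0$.

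Let $Q$ count the indices $j\ge1$ with $N_j=1$ and $|\bar y_j|\ge1/2$. Then $Q\le n$ and
$$\mathbb EQ\ge\frac n2\Big(1-\frac1{2n}\Big)^{n-1}\cdot\frac12\ge\frac n8,$$
so $\mathbb P(Q\ge n/16)\ge1/16$. The inequalities of Markov and Chebyshev give $\mathbb P(N_0>32n^{1/3})\le1/64$ and $\mathbb P(\bar y_0>9)\le1/64$. With probability at least $1/32$, therefore,
$$Q\ge n/16,\qquad N_0\le32n^{1/3},\qquad\bar y_0\le9 .$$

On this event, consider any $t$. If $\Gamma_t(N_0/n)\le1/18$, then $f^t(v_0)\le1/2$, and the loss is at least $n^{-2/3}/8$. Otherwise $N_0\ge1$, and concavity gives $\Gamma_t(1/n)\ge\Gamma_t(N_0/n)/N_0\ge n^{-1/3}/576$. The loss is then at least $Q\,\Gamma_t(1/n)^2/(8n)\gtrsim n^{-2/3}$. ∎
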